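\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newcommand{\1}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\hL}{\widehat{L}_N}
\newcommand{\hD}{\widehat{D}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\bP}{\overline{P}}
\newcommand{\hpi}{\widehat{\pi}}
\newcommand{\hPi}{\widehat{\Pi}}
\newcommand{\hg}{\widehat{\gamma}}
\newcommand{\hz}{\widehat{z}}
\newcommand{\tz}{\widetilde{z}}
\newcommand{\zs}{z^\star}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{arg\,min}

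\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ass}{Assumption}

\title{Exact recovery and sharp error exponent\\ for the model-free Lloyd-SBM estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Lloyd-SBM estimator of Cloez, Cotil, Menassol and Verzelen clusters a weighted directed graph on $N$ nodes without modelling the weights. Its error was known to be $O(N^{-r})$ for every $r<1/3$, provided the estimator happens to have large and well separated classes. We prove that, under the same hypotheses, it recovers every label with probability $1-e^{-cN}$. We then give a necessary and sufficient condition on the model for the proviso to hold, and a tuning-free normalization that makes it unnecessary. For sparse graphs and weak signals, we determine the exact error exponent and the exact recovery threshold. The exponent is always strictly smaller than one achieved by the Lloyd-SBM algorithm, by a factor $4/(K+4)$ in the symmetric $K$-class model with weak signal.
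\end{abstract}

\tableofcontents

\section{Introduction}

Many data sets in biology and the social sciences record the intensity of pairwise interactions. A first summary of such a weighted graph is a partition of its nodes into groups that behave alike. The reference model for this task is the \textit{stochastic block model} (SBM), in which the law of an edge is determined by the hidden labels of its endpoints; see \cite{Abbe} for a survey.

Maximizers of likelihoods and modularities are consistent in this model \cite{BC,CDP}. The exact recovery threshold and the optimal exponential error rate are known \cite{AS,ZZ}. They are reached by refining an initial partition with likelihood ratios \cite{GMZZ}, also in bipartite and weighted graphs \cite{ZA,XJL}. Exponential rates hold for semi-definite programs \cite{FC} and for Lloyd-type iterations \cite{LZ,GZ}. Among recent works, \cite{LWY} proves that variational EM has the optimal exponent in sparse Bernoulli models, and \cite{AQ} obtains exact recovery in directed Bernoulli models by clustering smoothed connection profiles.

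Cloez, Cotil, Menassol and Verzelen \cite{CCMV} proposed a criterion $\hL$ that involves no likelihood. It compares the mean connections of each node with those of its class. A similar cost appears in \cite{SS}, where it measures how far a partition is from being equitable. The main theorem of \cite{CCMV} concerns a global minimizer $\hz$ of $\hL$, for weights in $[0,1]$ with fixed means. It bounds the error by $CN^{-r}$, for any $r<1/3$, with probability $1-e^{-N}$, \emph{assuming} that the classes of $\hz$ are large and separated. To our knowledge, this is the only guarantee for $\hz$. The results quoted above do not apply to it: $\hL$ is not smooth, is not a function of the block totals, and its population version can vanish far from the truth.

We improve this theorem in three ways.
\begin{enumerate}
\item Under the same hypotheses, recovery is exact with probability $1-e^{-cN}$, and at confidence $1-e^{-N}$ the rate $N^{-r}$ becomes $N^{-1}$. We also treat unbounded weights, sparse graphs and vanishing signals.
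\item We settle when the assumption on $\hz$ is true. The condition is that the matrix of means has no nontrivial equitable partition. If it has one, as in the symmetric SBM with equal classes, $\hz$ is inconsistent. A normalized criterion works in both cases.
\item We find the error exponent of these minimizers, with matching upper and lower bounds. It contains a noise term that is absent from the usual one-node testing problem. As a result, the algorithm of \cite{CCMV} is strictly more accurate than the minimizer it was designed to approach.
\end{enumerate}

As in \cite{BC}, we first localize the minimizer and then expand the criterion around the truth. We also use a variant of the cut norm bound of \cite{GV} and leave-one-out arguments in the spirit of \cite{AFWZ}. The main new tools are an expansion of $\hL$ that is accurate down to a single misclassified node, and the analysis of the random signs that appear in it.

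\textbf{Outline}. Section~\ref{sec:main} defines the estimators and states the results. Section~\ref{sec:ex} makes them explicit for symmetric models, and Section~\ref{sec:disc} discusses their limits. The proofs are in Appendices~\ref{app:exp} to~\ref{app:sharp}.

\section{Lloyd-type estimators for the SBM problem}\label{sec:main}

\subsection{The Lloyd-SBM criterion}

Fix $K\ge2$ and write $[K]=\{1,\dots,K\}$. For $z\in[K]^N$, let $I_p(z)=\{i:z_i=p\}$ and $N_p(z)=|I_p(z)|$. The true labels $\zs$ are deterministic, and we abbreviate $I_a=I_a(\zs)$, $n_a=|I_a|$. We observe independent integrable weights $(X_{ij})_{i,j\in[N]}$, identically distributed with mean $P^\star_{ab}$ on each block $I_a\times I_b$. Their laws may depend on $N$. Set $W=X-\E X$.

The profile $\hpi_i(z)\in\R^{2K}$ of a node and the center $\hPi_p(z)\in\R^{2K}$ of a class are given, for $p,q\in[K]$, by
\[
\hpi_{iq}(z)=\frac{\sum_{j\in I_q(z)}X_{ij}}{N_q(z)},\qquad
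\hpi_{i,K+q}(z)=\frac{\sum_{j\in I_q(z)}X_{ji}}{N_q(z)},\qquad
\hPi_p(z)=\frac{\sum_{i\in I_p(z)}\hpi_i(z)}{N_p(z)},
\]
with $0/0=0$. Throughout, $\|\cdot\|$ is the $\ell^1$-norm. The estimator of \cite{CCMV} is
\[
\hz\in\argmin_{z\in[K]^N}\hL(z),\qquad \hL(z)=\frac1N\sum_{i=1}^N\|\hpi_i(z)-\hPi_{z_i}(z)\|,
\]
and their Lloyd-SBM algorithm updates all labels simultaneously by
\begin{equation}\label{eq:algo}
z_i^{(n+1)}\in\argmin_{p\in[K]}\|\hpi_i(z^{(n)})-\hPi_p(z^{(n)})\|.
\end{equation}
Ties are broken arbitrarily. Let $\hP(z)=(\hPi_{pq}(z))_{p,q\le K}$, and let $\bP$ be the function $z\mapsto\E\hP(z)$. The separation of a matrix $P$ and the smallest class proportion of $z$ are
\[
\delta(P)=\min_{p\ne p'}\max_q\big(|P_{pq}-P_{p'q}|+|P_{qp}-P_{qp'}|\big),\qquad \hg(z)=\min_pN_p(z)/N .
\]
The next two assumptions are always in force. With $P^\circ=0$ and $\theta=1$, they are those of \cite{CCMV}.

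\begin{ass}\label{ass:id}
$P^\star_{ab}=P^\circ+\theta Q_{ab}$, where $Q$ is a fixed matrix with $\delta(Q)>0$. The numbers $P^\circ\in\R$ and $\theta>0$ may depend on $N$.
\end{ass}

\begin{ass}\label{ass:size}
There is $\gamma>0$ such that $\min_an_a\ge\gamma N$ for $N$ large enough.
\end{ass}

We count misclassified nodes by $\err(z)=\min_\tau|\{i:z_i\ne\tau(\zs_i)\}|$, where $\tau$ runs over the permutations of $[K]$. The loss used in \cite{CCMV} satisfies
\[
\Delta(z):=\frac{K}{N^2(K-1)}\sum_{i,j}\1\{\zs_i=\zs_j,\ z_i\ne z_j\}\le\frac{4\err(z)}N .
\]

\subsection{Exact recovery by the related estimator}

Fix $\gamma_0,\delta_0>0$ and define the set of admissible labellings
\[
\A=\{z:\ \hg(z)\ge\gamma_0,\ \delta(\bP(z))\ge\delta_0\theta\}.
\]
The hypothesis made on the estimator in \cite{CCMV} is that $\hz\in\A$ for some such constants. We control all admissible labellings that fit at least as well as the truth, through
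\[
\err_\A=\max\{\err(z):\ z\in\A,\ \hL(z)\le\hL(\zs)\}\qquad(\max\emptyset=0).
\]
The next assumption introduces a noise level $\rho$ and a signal-to-noise ratio $\lambda$. It covers fixed non-degenerate laws on $[0,1]$, with $\theta=\rho=1$. It also covers Bernoulli graphs whose edge probabilities are all of order $\rho\to0$.

\begin{ass}\label{ass:noise}
$X_{ij}\in[0,1]$, and there are a constant $C_0\ge1$ and $\rho=\rho_N\in[\theta,1]$ such that
\[
\E|W_{ij}|\le C_0\rho,\qquad \Var(W_{ij})\ge\rho/C_0,\qquad \lambda:=N\theta^2/\rho\to\infty .
\]
\end{ass}

\begin{thm}[Exact recovery and exponential rate]\label{thm:rate}
\leavevmode
\begin{enumerate}
\item[(i)] Suppose $X_{ij}\in[0,1]$ and $\theta=1$. There is $c>0$, and for every $A>0$ there is $C_A$, such that for $N$ large enough
\[
\P(\err_\A>0)\le e^{-cN},\qquad \P(\err_\A>C_A)\le e^{-AN}.
\]
\item[(ii)] Suppose $\theta=1$ and the block laws are fixed, with finite variance. Then $\P(\err_\A>0)\to0$.
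\item[(iii)] Under Assumption~\ref{ass:noise}, there is $c>0$ such that $\E\err_\A\le Ne^{-c\lambda}$ for $N$ large enough.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:rate}. Under the hypotheses of \cite{CCMV}, part (i) shows that almost surely $\hz=\zs$ up to a permutation for all large $N$. With $A=1$, it gives $\Delta(\hz)\le C/N$ at their confidence level. It also gives $\hP(\hz)-P^\star=O_\P(1/N)$ after relabelling.

\begin{rem}
No estimator improves on the order $N$ of the exponent in (i). For Bernoulli weights with means in $(0,1)$, changing one label multiplies the probability of each graph by at least $e^{-CN}$. So any estimator fails with probability at least $e^{-CN}/2$ under one of the two labellings.
\end{rem}

\subsection{Removing the hypothesis on the estimator}

Suppose that $n_a/N\to\alpha_a$ for each $a$. A partition of $[K]$ is \emph{equitable} if, for all cells $\mathsf A,\mathsf B$, both
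\[
a\mapsto\sum_{b\in\mathsf B}\alpha_bQ_{ab}\qquad\text{and}\qquad a\mapsto\sum_{b\in\mathsf B}\alpha_bQ_{ba}
\]
are constant on $\mathsf A$. We call $(\alpha,Q)$ \emph{rigid} if the partition into singletons is the only equitable one. This can be checked by colour refinement \cite{GKMS}. It holds in particular when the numbers $\sum_b\alpha_bQ_{ab}$ are distinct, which is the degree condition of \cite{CDR}.

To handle all identifiable models, we divide the criterion by a measure of separation, as in the cluster validity index of Xie and Beni \cite{XB}:
\[
\tz\in\argmin_{z\in[K]^N}\frac{\hL(z)}{\hD(z)},\qquad \hD(z)=\hg(z)^2\,\delta(\hP(z)).
\]
The ratio is $+\infty$ when $\hD(z)=0$. This estimator depends only on $X$ and $K$.

\begin{thm}[Unconditional results]\label{thm:uncond}
\leavevmode
\begin{enumerate}
\item[(a)] If $n_a/N\to\alpha_a$ and $(\alpha,Q)$ is rigid, all three parts of Theorem~\ref{thm:rate} hold with $\err(\hz)$ in place of $\err_\A$.
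\item[(b)] Suppose Assumption~\ref{ass:noise} holds, $n_a/N=\alpha_a+o(\lambda^{-1/2})$ for each $a$, and $(\alpha,Q)$ is not rigid. Then $\P(\err(\hz)>cN)\to1$ for some $c>0$, and $\P(\hz\in\A)\to0$ for every $\gamma_0,\delta_0>0$.
\item[(c)] Under Assumption~\ref{ass:noise}, there is $c>0$ such that $\E\err(\tz)\le Ne^{-c\lambda}$ for $N$ large enough.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:uncond}. Spurious zeros of the population criterion were noticed in \cite{CCMV} in a two-class example. Parts (a) and (b) identify the models that have such zeros, and show that the empirical criterion then prefers a wrong partition.

\subsection{The sharp error exponent}

We now identify the best constant $c$ in two regimes. Each comes with its Cram\'er functions $f_{ab}$.

\begin{ass}\label{ass:sharp}
Assumption~\ref{ass:noise} holds, $n_a/N\to\alpha_a$ for each $a$, and one of the following holds.
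\begin{enumerate}
\item[(W)] Weak signal: $\theta/\rho\to0$, and $\Var(X_{ij})/\rho\to V_{ab}$ on $I_a\times I_b$. Set $f_{ab}(w)=w^2/(2V_{ab})$.
\item[(S)] Sparse graph: $\theta=\rho\to0$, and $X_{ij}$ is Bernoulli with mean $\rho Q_{ab}>0$ on $I_a\times I_b$. Set $f_{ab}(w)=(Q_{ab}+w)\log(1+w/Q_{ab})-w$ for $w\ge-Q_{ab}$, and $f_{ab}(w)=+\infty$ otherwise.
\end{enumerate}
\end{ass}

Extend the notation by $\alpha_{K+b}=\alpha_b$, $f_{a,K+b}=f_{ba}$ and $Q_{a,K+b}=Q_{ba}$. The vectors $Q_a=(Q_{aq})_{q\le2K}$ are distinct by Assumption~\ref{ass:id}. For $a\ne p$ and an array $w=(w_{q\chi})$ indexed by $q\in[2K]$ and $\chi\in\{-1,1\}^2$, put $U_\chi=\chi_1/\alpha_p-\chi_2/\alpha_a$ and
\begin{gather*}
\I_a(w)=\frac14\sum_{q,\chi}\alpha_qf_{aq}(w_{q\chi}),\qquad
x_q(w)=\frac14\sum_\chi w_{q\chi},\qquad
y(w)=\frac14\sum_{q,\chi}\alpha_qU_\chi w_{q\chi},\\
g^0_{ap}(w)=\|x(w)+Q_a-Q_p\|-\|x(w)\|,\qquad g_{ap}(w)=g^0_{ap}(w)+y(w).
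\end{gather*}
When a node is moved from class $a$ to class $p$, $g^0_{ap}$ describes the change in its own term of $\hL$. The move also perturbs the profiles of all the other nodes, and $y$ describes the total effect on their terms. Define
\[
J=\min_{a\ne p}\inf\{\I_a(w):g_{ap}(w)\le0\},\qquad
J_0=\min_{a\ne p}\inf\{\I_a(w):g^0_{ap}(w)\le0\}.
\]

\begin{thm}[Sharp exponent and threshold]\label{thm:sharp}
Suppose Assumption~\ref{ass:sharp} holds. Let $\check z$ be any of the following: $\tz$; a minimizer of $\hL$ on $\A$, where $\gamma_0<\gamma$ and $\delta_0<\delta(Q)$; or $\hz$, if $(\alpha,Q)$ is rigid. For every $\eps>0$,
\[
\P\big(\err(\check z)\le Ne^{-(J-\eps)\lambda}\big)\to1 .
\]
If $\limsup J\lambda/\log N<1$, then also
\[
\P\big(\err(\check z)\ge Ne^{-(J+\eps)\lambda}\big)\to1 .
\]
In particular, the probability of exact recovery tends to $1$ if $\liminf J\lambda/\log N>1$, and to $0$ if $\limsup J\lambda/\log N<1$.
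\end{thm}

\begin{thm}[The algorithm improves on the minimizer]\label{thm:algo}
Suppose Assumption~\ref{ass:sharp} holds. Then $0<J<J_0<\infty$. Start \eqref{eq:algo} from any labelling $z^{(0)}$, possibly data-dependent, with $\err(z^{(0)})=o_\P(N)$. For every $\eps>0$, with probability tending to one,
\[
\err(z^{(n)})\le Ne^{-(J_0-\eps)\lambda}\qquad\text{for all }n\ge\log_2N .
\]
\end{thm}

Both theorems are proved in Appendix~\ref{app:sharp}. Local convergence of the algorithm was left open in \cite{CCMV}; our contraction argument for it follows the scheme of \cite{LZ,GZ}.

\section{Application to symmetric models}\label{sec:ex}

The simulations of \cite{CCMV} use Bernoulli weights and circulant matrices. Take an identifiable circulant $P^\star$ with entries in $(0,1)$ and classes of equal size. The partition with a single cell is equitable, so $\hz$ is inconsistent, whereas $\tz$ is exact with probability $1-e^{-cN}$. If instead $P^\star$ has a constant diagonal and a different constant off the diagonal, and the $\alpha_a$ are distinct, the model is rigid and $\hz$ itself is exact.

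In regime (W), the Cauchy--Schwarz inequality shows that the minimum of $\I_a(w)$ for given values $x(w)=x$ and $y(w)=y$ is
\[
\sum_{q=1}^{2K}\frac{\alpha_qx_q^2}{2V_{aq}}+\frac{y^2}{2(\alpha_a^{-2}+\alpha_p^{-2})\sum_{q=1}^{2K}\alpha_qV_{aq}},\qquad V_{a,K+b}:=V_{ba}.
\]
Consider $K$ equal classes, with edge probability $P^\circ+\theta$ within classes and $P^\circ$ between them. Let $\rho=P^\circ(1-P^\circ)$ and $\theta=o(\rho)$, so that $V_{ab}=1$. The vector $Q_a-Q_p$ has four nonzero coordinates, equal to $\pm1$. We may restrict each $x_q$ to the segment between $0$ and $Q_{pq}-Q_{aq}$, and by convexity take these four coordinates of equal modulus $t$. Hence
\[
J=\min_{0\le t\le1}\Big(\frac{2t^2}K+\frac{2(1-2t)_+^2}{K^2}\Big)=\frac2{K(K+4)},\qquad J_0=\frac1{2K}.
\]
To first order, $J_0\lambda=\frac{4N}K\cdot\frac{\theta^2}{8\rho}$ is the Chernoff information for testing one label when all the others are known. This is the optimality benchmark of \cite{AS,ZZ}, and the algorithm reaches it. If $\lambda/\log N$ converges to a point of $\big(2K,\,K(K+4)/2\big)$, then $\tz$ and the minimizer on $\A$ misclassify a positive power of $N$ nodes, while \eqref{eq:algo} started from either of them returns $\zs$.

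\section{Discussion}\label{sec:disc}

The results suggest comparing distant candidate partitions by $\hL/\hD$, since $\hL$ alone can prefer a wrong one. They also suggest finishing with the iterations \eqref{eq:algo}, even if these increase $\hL$.

We have kept $K$ fixed and used the $\ell^1$-norm, as in the theorem of \cite{CCMV}. We do not claim that $\hz$ or $\tz$ can be computed in polynomial time. When $\lambda$ is of order $N$, we obtain the order of the exponent but not its constant. Finally, Theorem~\ref{thm:uncond}(b) does not cover class proportions that approach a non-rigid point at rate $\lambda^{-1/2}$ or more slowly, although part (c) does.

\begin{thebibliography}{99}\small
\bibitem{AQ} B. Aalipur and Y. Qin. Exact recovery by neighborhood smoothing in directed stochastic block models. arXiv:2601.16427, 2026.
\bibitem{Abbe} E. Abbe. Community detection and stochastic block models: recent developments. \emph{J. Mach. Learn. Res.}, 18, 2018.
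\bibitem{AFWZ} E. Abbe, J. Fan, K. Wang and Y. Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. \emph{Ann. Statist.}, 48, 2020.
\bibitem{AS} E. Abbe and C. Sandon. Community detection in general stochastic block models: fundamental limits and efficient algorithms for recovery. \emph{FOCS}, 2015.
\bibitem{BC} P. Bickel and A. Chen. A nonparametric view of network models and Newman--Girvan and other modularities. \emph{Proc. Natl. Acad. Sci.}, 106, 2009.
\bibitem{CDP} A. Celisse, J.-J. Daudin and L. Pierre. Consistency of maximum-likelihood and variational estimators in the stochastic block model. \emph{Electron. J. Stat.}, 6, 2012.
\bibitem{CDR} A. Channarond, J.-J. Daudin and S. Robin. Classification and estimation in the stochastic blockmodel based on the empirical degrees. \emph{Electron. J. Stat.}, 6, 2012.
\bibitem{CCMV} B. Cloez, A. Cotil, J.-B. Menassol and N. Verzelen. Model-free algorithms for fast node clustering in SBM type graphs and application to social role inference in animals. arXiv:2509.15989, 2025.
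\bibitem{DZ} A. Dembo and O. Zeitouni. \emph{Large Deviations Techniques and Applications}. Springer, 2nd edition, 1998.
\bibitem{FC} Y. Fei and Y. Chen. Exponential error rates of SDP for block models: beyond Grothendieck's inequality. arXiv:1705.08391, 2017.
\bibitem{GMZZ} C. Gao, Z. Ma, A. Y. Zhang and H. H. Zhou. Achieving optimal misclassification proportion in stochastic block models. \emph{J. Mach. Learn. Res.}, 18, 2017.
\bibitem{GZ} C. Gao and A. Y. Zhang. Iterative algorithm for discrete structure recovery. \emph{Ann. Statist.}, 50, 2022.
\bibitem{GKMS} M. Grohe, K. Kersting, M. Mladenov and E. Selman. Dimension reduction via colour refinement. arXiv:1307.5697, 2013.
\bibitem{GV} O. Gu\'edon and R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. \emph{Probab. Theory Related Fields}, 165, 2016.
\bibitem{LWY} B. Liu, J. Wang and M.-C. Yue. Optimal community recovery by spectrally initialized variational EM in general stochastic block models. arXiv:2610.04376, 2026.
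\bibitem{LZ} Y. Lu and H. H. Zhou. Statistical and computational guarantees of Lloyd's algorithm and its variants. arXiv:1612.02099, 2016.
\bibitem{SS} M. Scholkemper and M. T. Schaub. An optimization-based approach to node role discovery in networks: approximating equitable partitions. arXiv:2305.19087, 2023.
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{XB} X. L. Xie and G. Beni. A validity measure for fuzzy clustering. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 13, 1991.
\bibitem{XJL} M. Xu, V. Jog and P.-L. Loh. Optimal rates for community estimation in the weighted stochastic block model. \emph{Ann. Statist.}, 48, 2020.
\bibitem{ZZ} A. Y. Zhang and H. H. Zhou. Minimax rates of community detection in stochastic block models. \emph{Ann. Statist.}, 44, 2016.
\bibitem{ZA} Z. Zhou and A. A. Amini. Optimal bipartite network clustering. arXiv:1803.06031, 2018.
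\end{thebibliography}

\appendix

\section{Deterministic study of the criterion}\label{app:exp}

Constants $c,C$, and those implicit in $O(\cdot)$, never depend on $N$ or $z$. We subtract $P^\circ$ from all weights. This changes neither the criteria nor, when no class is empty, the update \eqref{eq:algo}. Boundedness will be used only through $|W_{ij}|\le1$.

For $q>K$, the symbols $I_q$, $n_q$, $N_q(z)$, and $u_{jq}$ below, refer to the class $q-K$. Put $W^q=W$ if $q\le K$ and $W^q=W^\top$ if $q>K$. For a family $(x_i)_{i\in[N]}$, let $\av x_a$ be its average over $I_a$. Set $F=N\hL$ and
\[
\xi_{iq}=\frac1{n_q}\sum_{j\in I_q}W^q_{ij},\qquad e_i=\xi_i-\av\xi_{\zs_i}.
\]
Thus $\hpi_i(\zs)=\theta Q_{\zs_i}+\xi_i$ and $F(\zs)=\sum_i\|e_i\|$.

This appendix is valid for arbitrary vectors $s_i\in[-1,1]^{2K}$. Define
\[
\omega=\sum_i(\|e_i\|-s_i\cdot e_i),\qquad \beta=\max_{a,q}|\av s_{aq}|.
\]
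Except in the proof of Theorem~\ref{thm:rate}(i), we will take $s_{iq}=\sgn(e_{iq})$ with $\sgn0=0$, so that $\omega=0$. For $j\in I_a$ and $p\in[K]$, let
\begin{gather*}
\zeta^0_{jp}=\frac1{n_p}\sum_{i=1}^N(s_{ip}W_{ij}+s_{i,K+p}W_{ji}),\qquad \zeta_j=\zeta_j^0-\av{\zeta^0}_a,\qquad Y_j=\|\xi_j\|+\|\zeta_j\|,\\
G^0_{jp}=\|\xi_j+\theta(Q_a-Q_p)\|-\|\xi_j\|,\qquad G_{jp}=G^0_{jp}+\zeta_{jp}-\zeta_{ja}.
\end{gather*}
For a labelling $z$, let
\[
S(z)=\{j:z_j\ne\zs_j\},\qquad m(z)=|S(z)|,\qquad \M(z)=\sum_{j\in S(z)}(\theta+Y_j).
\]
Estimators are always relabelled so that $m=\err$. The global size of the noise is measured by
\[
\eta=\max_{\emptyset\ne S\subset[N]}\ \max_{u,v\in[-1,1]^S}\ \frac1{N|S|}\sum_{i,j\in S}u_iW_{ij}v_j\ \le\ \frac{\|W\|_{\rm op}}N .
\]
Taking $S=[N]$ gives
\begin{equation}\label{eq:eta}
\sum_i\|\xi_i\|+F(\zs)\le CN\eta,\qquad \|\av\xi_a\|+\|\av{\zeta^0}_a\|\le C\eta,\qquad
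\hg(z)^2|\hP_{pq}(z)-\bP_{pq}(z)|\le\eta .
\end{equation}
Counting the misclassified nodes in each class gives
\begin{equation}\label{eq:bP}
\bP(z)=\theta Q+O(\theta m(z)/N)\qquad\text{if }m(z)\le\gamma N/2 .
\end{equation}

The first lemma is a variant of the population bound in \cite{CCMV}.

\begin{lem}\label{lem:loc}
Every $z\in\A$ satisfies $\err(z)\le CN(\hL(z)+\eta)/\theta$.
\end{lem}

\begin{proof}
Let $\bar\pi_i$ and $\bar\Pi_p$ be the profiles and centers of $z$ computed from $\E X$. We have $\sum_i\|\hpi_i(z)-\bar\pi_i\|\le2KN\eta/\gamma_0$. Since centers are averages of profiles, $\sum_i\|\bar\pi_i-\bar\Pi_{z_i}\|\le F(z)+CN\eta$.

The vector $\bar\pi_i$ depends only on $a=\zs_i$; let $\tau(a)$ index a center nearest to it. Centers are at least $\delta_0\theta$ apart, so $z_i\ne\tau(\zs_i)$ implies $\|\bar\pi_i-\bar\Pi_{z_i}\|\ge\delta_0\theta/2$. The number $k$ of such nodes is therefore at most $C(F(z)+N\eta)/\theta$. If $k<\gamma_0N$, then $\tau$ is onto, hence a permutation, and $\err(z)\le k$. Otherwise $\err(z)\le N\le k/\gamma_0$.
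\end{proof}

\begin{lem}\label{lem:exp}
Suppose $\eps:=m(z)/N+\eta/\theta\le\gamma/2$. Then $\|\hPi_p(z)-\hPi_p(\zs)\|\le C\M(z)/N$, and
\[
\Big|F(z)-F(\zs)-\sum_{j\in S(z)}G_{jz_j}-R(z)\Big|\le\beta\sum_{j\in S(z)}\big(\theta\|Q_{\zs_j}-Q_{z_j}\|+CY_j\big)+C\eps\M(z),
\]
where $R(z)$, defined in \eqref{eq:R}, satisfies $R(z)\ge-\omega$.
\end{lem}

\begin{proof}
We drop the argument $z$ from $S,m,\M$. Let $u_{jq}=\1\{z_j=q\}-\1\{\zs_j=q\}$. Then $\sum_ju_{jq}=N_q(z)-n_q$ and $n_q/N_q(z)=1+O(\eps)$. For $i\in I_a$, it follows that
\begin{equation}\label{eq:h}
\hpi_i(z)=\hpi_i(\zs)+v_a+h_i,\qquad h_{iq}=\frac1{N_q(z)}\sum_{j\in S}u_{jq}(W^q_{ij}-\xi_{iq}),
\end{equation}
where $v_a$ is the change in the mean profile and $\|v_a\|\le C\theta m/N$. The average of $W^q_{ij}$ over $i\in I_a$ is a coordinate of $\xi_j$. This, \eqref{eq:eta} and the definition of $\eta$ give
\begin{equation}\label{eq:hb}
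\|\av h_a\|\le\frac CN\sum_{j\in S}(\|\xi_j\|+\eta),\qquad
\sum_{i\in S}\|h_i\|\le Cm\eta+\frac{Cm}N\sum_{i\in S}\|\xi_i\|\le C\eps\M .
\end{equation}
Let $c_p=\av{\hpi(z)}_p=\hPi_p(\zs)+v_p+\av h_p$. By the preceding bounds,
\begin{equation}\label{eq:moved}
\sum_{j\in S}\big\|\hpi_j(z)-c_p-\theta(Q_{\zs_j}-Q_p)-\xi_j\big\|\le C\eps\M .
\end{equation}
We have $\hPi_p(z)=c_p+\nu_p$, where $\nu_p=N_p(z)^{-1}\sum_{j\in S}u_{jp}(\hpi_j(z)-c_p)$. A node $j$ contributes only to $p=z_j$ and $p=\zs_j$, so \eqref{eq:moved} yields
\begin{equation}\label{eq:nu}
\sum_pn_p\|\nu_p\|\le\sum_{j\in S}\big(\theta\|Q_{\zs_j}-Q_{z_j}\|+2\|\xi_j\|\big)+C\eps\M\le C\M .
\end{equation}
The first claim follows.

For $i\in I_a$, we have $\hpi_i(z)-\hPi_a(z)=e_i+k_i$ with $k_i=h_i-\av h_a-\nu_a$. Therefore
\[
F(z)=\sum_i\|e_i+k_i\|+\sum_{j\in S}\big(\|\hpi_j(z)-\hPi_{z_j}(z)\|-\|\hpi_j(z)-\hPi_{\zs_j}(z)\|\big).
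\]
By \eqref{eq:moved} and \eqref{eq:nu}, the second sum is $\sum_{j\in S}G^0_{jz_j}+O(\eps\M)$. The first sum equals $F(\zs)+\sum_is_i\cdot k_i+R(z)$, where
\begin{equation}\label{eq:R}
R(z)=\sum_i\big(\|e_i+k_i\|-\|e_i\|-s_i\cdot k_i\big).
\end{equation}
Since $\|e_i+k_i\|\ge s_i\cdot(e_i+k_i)$, we have $R(z)\ge-\omega$. Exchanging sums and using \eqref{eq:eta},
\[
\sum_is_i\cdot h_i=\sum_{j\in S}\sum_{p\le K}\frac{n_p}{N_p(z)}u_{jp}\zeta^0_{jp}+O(m\eta)=\sum_{j\in S}(\zeta_{jz_j}-\zeta_{j\zs_j})+O(\eps\M).
\]
The rest of $\sum_is_i\cdot k_i$ is $-\sum_an_a\av s_a\cdot(\av h_a+\nu_a)$. Its modulus is at most $\beta\sum_an_a(\|\av h_a\|+\|\nu_a\|)$, and \eqref{eq:hb} and \eqref{eq:nu} conclude the proof.
\end{proof}

Note that $|G_{jp}-\theta\|Q_{\zs_j}-Q_p\||\le2Y_j$. If $\beta\le1-\kappa$ with $\kappa>0$, the lemma thus gives
\[
F(z)-F(\zs)\ge\sum_{j\in S(z)}(c\kappa\theta-CY_j)-C\eps\M(z)-\omega .
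\]
Separating small and large values of $Y_j$, we find $\eps_\kappa>0$ such that, whenever $\beta\le1-\kappa$, $\eta\le\eps_\kappa\theta$ and $m(z)\le\eps_\kappa N$,
\begin{equation}\label{eq:growth}
F(z)-F(\zs)\ge2\eps_\kappa\M(z)-\omega-C\Sigma(\eps_\kappa),\qquad \Sigma(t):=\sum_{j=1}^NY_j\1\{Y_j>t\theta\}.
\end{equation}
Recall that $\M(z)\ge\theta m(z)$. With Lemma~\ref{lem:loc} and \eqref{eq:eta}, we obtain $\eps'_\kappa,C_\kappa>0$ such that
\begin{equation}\label{eq:master}
\theta\err_\A\le C_\kappa\big(\omega+\Sigma(\eps_\kappa)\big)\qquad\text{if }\beta\le1-\kappa\text{ and }\eta\le\eps'_\kappa\theta .
\end{equation}

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

Let $Z$ be a sum of independent centered variables bounded by $1$, with variance $\sigma^2\le V$. We use the Bernstein and Bennett bounds
\begin{equation}\label{eq:ben}
\E e^{xZ}\le e^{Vx^2}\quad(|x|\le1),\qquad \P(Z>t)\le\exp\big(-\tfrac t2\log(1+t/V)\big).
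\end{equation}
By the Berry--Esseen theorem, the distribution function of $Z/\sigma$ is within $C/\sigma$ of the standard normal one. In particular,
\begin{equation}\label{eq:BE}
\sup_x\P(|Z-x|\le r)\le C(r+1)/\sigma .
\end{equation}
In case (i), set $\rho=C_0=1$ and $\lambda=N$. In both (i) and (iii), we then have $\Var W_{ij}\le C_0\rho$ and $\lambda\le N\theta\le N\rho\le N$. A sequence of events is \emph{negligible} if, for every $A$, its probability is eventually at most $e^{-A\lambda}$.

\begin{lem}\label{lem:eta}
In cases (i) and (iii), $\{\eta>\eps\theta\}$ is negligible for every $\eps\in(0,1)$.
\end{lem}

\begin{proof}
It suffices to consider sign vectors $u,v$. There are at most $(4eN/m)^m\le(1+N/m)^{4m}$ triples $(S,u,v)$ with $|S|=m$. Apply \eqref{eq:ben} with $t=\eps\theta Nm$ and $V=C_0\rho m^2$, and use $\log(1+xy)\ge x\log(1+y)$ for $x\in[0,1]$. Each triple exceeds the level with probability at most $(1+N/m)^{-m\eps^2\lambda/(2C_0)}$. Since $(1+N/m)^m\ge1+N$, the total is eventually at most $N(1+N)^{4-\eps^2\lambda/(2C_0)}$.
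\end{proof}

The variable $\zeta_j$ involves signs that depend on the edges of $j$. A symmetry removes this dependence.

\begin{lem}\label{lem:swap}
Suppose that $(s_{iq})_i$ is a function of $(\xi_{iq})_i$ for each $q$. Let $j\ne j'$ be in $I_a$, let $p\le K$, and let $\phi\ge0$ be convex. Then
\[
\E\phi\Big(\sum_is_{ip}(W_{ij}-\xi_{ia})\Big)\le\E\phi\Big(\sum_i(W_{ij}-W_{ij'})\Big),
\]
and the transposed inequality also holds. In cases (i) and (iii), for all $t>0$,
\[
\P(Y_j>t\theta)\le Ce^{-c\lambda\min(t,t^2)}.
\]
\end{lem}

\begin{proof}
Exchanging $W_{ij}$ and $W_{ij'}$ in any fixed set of rows preserves the law of $W$ and all the $s_{ip}$. So $\sum_is_{ip}(W_{ij}-W_{ij'})$ has the law of $\sum_ir_is_{ip}(W_{ij}-W_{ij'})$, where the $r_i$ are independent fair signs. Given $W$, the expectation of $\phi$ of the latter sum is a convex function of $(s_{ip})_i\in[-1,1]^N$ that takes the same value at all vertices. We may thus replace each $s_{ip}$ by $1$, and then remove the $r_i$ by symmetry.

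Now $W_{ij}-\xi_{ia}$ is the average of $W_{ij}-W_{ij'}$ over $j'\in I_a$. Jensen's inequality gives the first claim; it also bounds the term $\phi(0)$ coming from $j'=j$. Finally, $n_p\zeta_{jp}$ is the sum of the variable just studied and its transposed version. The tail bound follows from the first part of \eqref{eq:ben} and Chernoff's method.
\end{proof}

Integrating the tail, for each fixed $t>0$ and $N$ large enough,
\begin{equation}\label{eq:Sigma}
\E\Sigma(t)\le N\theta e^{-c\lambda\min(t,t^2)}.
\end{equation}
For a block $(a,q)\in[K]\times[2K]$, write $Z_i=n_q\xi_{iq}$ for $i\in I_a$. These variables are i.i.d. Let $\sigma^2$ be their variance and $\bar Z$ their average, so that $n_qe_{iq}=Z_i-\bar Z$.

\medskip\noindent\textbf{Part (iii).} Here $\sigma^2\ge cN\rho\to\infty$. Fix a small $\eps>0$. By \eqref{eq:ben}, $\P(|\bar Z|>\eps\sigma)\le2e^{-\eps^2n_a/4}$. By the Berry--Esseen and Hoeffding inequalities, the proportions of indices with $Z_i>\eps\sigma$ and with $Z_i<-\eps\sigma$ both exceed $1/2-\eps$, except with probability $e^{-c_\eps N}$. Hence
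\begin{equation}\label{eq:beta}
\P(\beta>2\eps)\le e^{-c_\eps N}.
\end{equation}
Apply \eqref{eq:master} with $\kappa=1/2$, together with Lemma~\ref{lem:eta}, \eqref{eq:Sigma}, and the bound $\err_\A\le N$ on the exceptional event.

\medskip\noindent\textbf{Part (ii).} On a block with zero variance, $s_{iq}=0$. On the others, the argument for \eqref{eq:beta} works with Chebyshev's inequality and the central limit theorem. So $\beta\to0$ in probability.

Write $W=W'+W''$, where $W'$ is the centered truncation of $W$ at a fixed level. Lemma~\ref{lem:eta} applies to a multiple of $W'$. Also $\E\|W''\|_{\rm op}^2/N^2\le\max_{i,j}\E(W''_{ij})^2$, which is arbitrarily small if the level is high. So $\eta\to0$ in probability.

Let $Z$ be either $n_q\xi_{jq}$ or $\sum_i(W_{ij}-W_{ij'})$. It consists of at most $K$ centered i.i.d. sums with fixed square-integrable laws, so $Z^2/N$ is uniformly integrable. For $\phi(x)=(|x|-\eps N)_+^2$, this gives $\E\phi(Z)=o(N)$. By Lemma~\ref{lem:swap} and Markov's inequality, $\P(Y_j>t)=o(1/N)$ for every $t>0$. Thus $\P(\Sigma(t)>0)\to0$, and \eqref{eq:master} concludes.

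\medskip\noindent\textbf{Part (i).} The variances are now arbitrary. For each of the two bounds, it suffices to show that every subsequence has a further subsequence along which the bound holds with some constant. So assume that $\sigma$ converges in $[0,\infty]$ for every block.

On some blocks we will set $s_{iq}=0$, keeping $s_{iq}=\sgn(e_{iq})$ on the others. From $e^{|x|}\le|x|+2\cosh x-1$ and \eqref{eq:ben}, we get $\E e^{|Z_i|}\le e^{\sigma+2\sigma^2}$. So a block with $s_{iq}=0$ contributes to $\omega$ at most
\begin{equation}\label{eq:slack}
\frac2{n_q}\sum_{i\in I_a}|Z_i|\le C(\sigma+2\sigma^2+t)\qquad\text{with probability at least }1-e^{-tn_a}.
\end{equation}

For the first bound, set $s_{iq}=0$ on the blocks where $\sigma\to0$. On the others, $\E(Z_i/\sigma)^4\le3+\sigma^{-2}$ is bounded, so $\E(Z_i)_+=\E(Z_i)_-\ge c\sigma$ by H\"older's inequality. The Paley--Zygmund inequality gives $\kappa>0$ with $\P(\pm Z_i>\kappa\sigma)\ge2\kappa$. As for \eqref{eq:beta}, we get $\beta\le1-\kappa$ with probability $1-e^{-cN}$. With a probability of the same form, $C_\kappa\omega<1$ by \eqref{eq:slack}, $\Sigma(\eps_\kappa)=0$ by Lemma~\ref{lem:swap}, and $\eta\le\eps'_\kappa$ by Lemma~\ref{lem:eta}. Then \eqref{eq:master} gives $\err_\A=0$.

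For the second bound, set $s_{iq}=0$ on the blocks where $\sigma$ stays bounded. Consider a block with $\sigma\to\infty$, and suppose $|\av s_{aq}|>1-\kappa$. One of the sets $\{i:Z_i>\bar Z\}$ and $\{i:Z_i<\bar Z\}$, say $\U$, then has at most $\kappa n_a$ elements, and
\[
\sum_{i\in I_a}|Z_i-\bar Z|=2\Big|\sum_{i\in I_a}\big(\1\{i\in\U\}-|\U|/n_a\big)Z_i\Big|.
\]
For fixed $\U$, the last sum has variance at most $\kappa n_a\sigma^2$. By \eqref{eq:ben} and a union bound over $\U$, the left side is at most $2\kappa^{1/4}n_a\sigma$, outside an event of probability $2^{n_a+1}e^{-n_a/(4\sqrt\kappa)}$. In that case, among $\lfloor n_a/2\rfloor$ fixed disjoint pairs, at least half satisfy $|Z_i-Z_{i'}|\le9\kappa^{1/4}\sigma$. By \eqref{eq:BE}, this has probability at most $2^{n_a}(C\kappa^{1/4})^{n_a/5}$ for large $N$. So $\P(\beta>1-\kappa)\le e^{-(A+1)N}$ if $\kappa$ is small enough.

By \eqref{eq:slack}, $\omega\le C_A$ with probability $1-e^{-(A+1)N}$. A matrix with independent centered entries bounded by $1$ satisfies $\P(\|W\|_{\rm op}>C(\sqrt N+t))\le2e^{-t^2}$ \cite[Theorem 4.4.5]{Ver}. So, with probability $1-2e^{-(A+1)N}$, we have $\eta\le C_A/\sqrt N$ and
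\[
\eps_\kappa\Sigma(\eps_\kappa)\le\sum_jY_j^2\le C\|W\|_{\rm op}^2/N\le C_A .
\]
Again \eqref{eq:master} concludes. \qed

\section{Proof of Theorem~\ref{thm:uncond}}\label{app:uncond}

Call $z$ an \emph{$\eps$-minimizer} if $m(z)\le\eps N$ and
\[
F(z)\le F(z')+\eps\big(\M(z)+\M(z')\big)\qquad\text{whenever }m(z')\le\eps N\text{ and }F(z')\le F(\zs).
\]

\noindent\textbf{Part (a).} For $\Gamma\in[0,1]^{K\times K}$, let $\psi_a(\Gamma)\in\R^{2K}$ have the coordinates $\sum_bQ_{ab}\Gamma_{bq}$ and $\sum_bQ_{ba}\Gamma_{bq}$, for $q\in[K]$. Define the continuous function
\[
\Phi(\Gamma)=\sum_{p,a,a'}\Gamma_{ap}\Gamma_{a'p}\|\psi_a(\Gamma)-\psi_{a'}(\Gamma)\|.
\]
Given any $z$, let $\Gamma_{ap}=|I_a\cap I_p(z)|/N$. Multiply the $q$th coordinate of each term of $\hL(z)$ by $N_q(z)/N\le1$. This gives vectors $t_p$ such that
\[
\sum_{a,p}\Gamma_{ap}\|\theta\psi_a(\Gamma)-t_p\|\le\hL(z)+2K\eta .
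\]
By the triangle inequality and \eqref{eq:eta}, the matrix associated with $\hz$ satisfies $\Phi(\Gamma)\le C\eta/\theta$.

Now let $\Gamma$ be a zero of $\Phi$ with row sums $\alpha$. As in the theory of fractional automorphisms \cite{GKMS}, join two rows if their supports meet, and consider the connected components. The vector $\psi_a$ is constant on each component. Summing its coordinates over the columns used by a component $\mathsf B$ gives $\sum_{b\in\mathsf B}\alpha_bQ_{ab}$ and $\sum_{b\in\mathsf B}\alpha_bQ_{ba}$. So the components form an equitable partition. By rigidity, the $K$ rows have disjoint supports, and $\Gamma$ is diagonal up to a permutation of its columns.

By compactness, for every $\eps>0$ there is $\eps'>0$ such that, for large $N$, $\eta\le\eps'\theta$ implies $\err(\hz)\le\eps N$. Then $\hz$ is an $\eps$-minimizer. For small $\eps$, \eqref{eq:bP} shows that $\hz\in\A$ with $\gamma_0=\gamma/2$ and $\delta_0=\delta(Q)/2$. The bounds on $\eta$ in Appendix~\ref{app:rate} and Theorem~\ref{thm:rate} give (a).

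\medskip\noindent\textbf{The size of the criterion.} Under Assumption~\ref{ass:noise}, with probability at least $1-e^{-cN}$,
\begin{equation}\label{eq:floor}
\hL(\zs)\le C\sqrt{\rho/N},\qquad \min_z\hL(z)\ge c\sqrt{\rho/N},\qquad \min_{b\le K}\frac1N\sum_i|e_{ib}|\ge c\sqrt{\rho/N}.
\end{equation}
The first bound follows from $\E e^{|Z_i|/\sigma}\le2e$ and Markov's inequality. For the second, let $x_i=N^{-1}\sum_jX_{ij}$. Since $x_i=\sum_{q\le K}\hpi_{iq}(z)N_q(z)/N$ for every $z$, we have $F(z)\ge\sum_i|x_i-t_{z_i}|$ for some reals $t_1,\dots,t_K$. The $x_i$, $i\in I_1$, are i.i.d. By the Berry--Esseen and Dvoretzky--Kiefer--Wolfowitz inequalities, with probability $1-e^{-cN}$ no interval of length $c'\sqrt{\rho/N}$ contains more than $n_1/(2K)$ of them. Half of them are then at distance at least $c'\sqrt{\rho/N}/2$ from all the $t_p$. The third bound is proved in the same way, with $x_i=\xi_{ib}$.

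\medskip\noindent\textbf{Part (b).} Take an equitable partition with a cell of size at least two. Let $z^\circ$ merge the true classes in each cell, leaving the unused labels empty. For a cell $\mathsf B$, let $n_{\mathsf B}=\sum_{b\in\mathsf B}n_b$. For $i\in I_a$, the outgoing coordinate of $\hpi_i(z^\circ)$ indexed by $\mathsf B$ is
\[
\sum_{b\in\mathsf B}\frac{n_b}{n_{\mathsf B}}\big(\theta Q_{ab}+\av\xi_{ab}+e_{ib}\big).
\]
As $a$ ranges over a cell, the contribution of $\theta Q_{ab}$ varies by $o(\theta\lambda^{-1/2})=o(\sqrt{\rho/N})$. Moreover $\av\xi_{ab}=O_\P(\sqrt\rho/N)$, and $e_{ib}$ averages to zero on each class. Incoming coordinates behave in the same way. If $b$ lies in a cell $\mathsf B$ of size at least two, then $n_b/n_{\mathsf B}\le1-\gamma$. For such a $b$, with probability tending to one,
\[
\hL(\hz)\le\hL(z^\circ)\le\hL(\zs)-\frac\gamma N\sum_i|e_{ib}|+o_\P(\sqrt{\rho/N})\le\hL(\zs)-c\sqrt{\rho/N}.
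\]
On the other hand, by \eqref{eq:growth}, with probability tending to one all $z$ with $\err(z)\le\eps_{1/2}N$ satisfy $\hL(z)\ge\hL(\zs)-C\Sigma(\eps_{1/2})/N$. By \eqref{eq:Sigma}, the last term is $O_\P(\theta e^{-c\lambda})=o_\P(\sqrt{\rho/N})$. So $\P(\err(\hz)>\eps_{1/2}N)\to1$. Lemmas~\ref{lem:loc} and~\ref{lem:eta} then give $\P(\hz\in\A)\to0$.

\medskip\noindent\textbf{Part (c).} Work on the event where \eqref{eq:floor} holds and $\eta/\theta$ is small. By \eqref{eq:eta}, for all $z$,
\begin{equation}\label{eq:D}
|\hD(z)-\hg(z)^2\delta(\bP(z))|\le4\eta,\qquad \delta(\bP(z))\le C\theta .
\end{equation}
In particular $\hD(\zs)\ge c\theta$. Comparing the ratios at $\tz$ and $\zs$ gives both
\[
\hD(\tz)\ge\hD(\zs)\frac{\hL(\tz)}{\hL(\zs)}\ge c\theta
\qquad\text{and}\qquad
\hL(\tz)\le\hL(\zs)\frac{\hD(\tz)}{\hD(\zs)}\le C\eta .
\]
The first inequality and \eqref{eq:D} show that $\tz\in\A$ for suitable constants. The second and Lemma~\ref{lem:loc} then give $m(\tz)\le CN\eta/\theta$.

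If $m(z)/N$ is small, then $\hD(z)\ge c\theta$ by \eqref{eq:bP} and \eqref{eq:D}, and $|\hD(z)-\hD(\zs)|\le C\M(z)/N$ by the first claim of Lemma~\ref{lem:exp}. So, if $m(z')/N$ is small and $F(z')\le F(\zs)\le CN\eta$,
\[
F(\tz)\le F(z')\frac{\hD(\tz)}{\hD(z')}\le F(z')+\frac{C\eta}\theta\big(\M(\tz)+\M(z')\big).
\]
Hence, for each small $\eps$, $\tz$ is an $\eps$-minimizer with probability at least $1-e^{-c\lambda}$. Taking $z'=\zs$ and using \eqref{eq:growth}, we get $\theta m(\tz)\le C\Sigma(\eps_{1/2})$ when $\beta\le1/2$. We conclude by \eqref{eq:Sigma} and \eqref{eq:beta}. \qed

\section{Proofs of Theorems~\ref{thm:sharp} and~\ref{thm:algo}}\label{app:sharp}

Assumption~\ref{ass:sharp} is now in force. It implies $\lambda=o(N)$, so events of probability $e^{-cN}$ are negligible. We know that $\beta$ and $\eta/\theta$ tend to $0$ in probability. For each small $\eps$, $\check z$ is an $\eps$-minimizer with probability tending to one. This was shown in Appendix~\ref{app:uncond} for $\hz$ and $\tz$, and follows from Lemma~\ref{lem:loc} and \eqref{eq:bP} for the minimizer on $\A$.

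\subsection{Large deviations for the cost of one move}

Let $T$ be a deterministic set of $o(N)$ nodes, and let $\F_T$ be generated by the $W_{il}$ with $i,l\notin T$. For $i\notin T$, let $s^T_{iq}=1$ if $\sum_{l\in I_q\setminus T}W^q_{il}\ge0$, and $s^T_{iq}=-1$ otherwise. Set $s^T_{iq}=0$ for $i\in T$.

Fix $a\ne p$. Let $I_{q\chi}$ be the set of $i\in I_q$ such that $(s^T_{i,K+p},s^T_{i,K+a})=\chi$ if $q\le K$, or such that $(s^T_{ip},s^T_{ia})=\chi$ if $q>K$. For $j\in T\cap I_a$, define
\[
w^j_{q\chi}=\frac4{\theta n_q}\sum_{i\in I_{q\chi}}W^q_{ji}.
\]
Given $\F_T$, the arrays $w^j$ are i.i.d. and have independent coordinates.

\begin{lem}\label{lem:ldp}
There is an event $\mathcal E\in\F_T$ with negligible complement such that, along any sequence of outcomes in $\mathcal E$, the conditional law of $w^j$ satisfies the large deviation principle with speed $\lambda$ and good rate function $\I_a$. Moreover, for every $\eps>0$, the event
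\[
\big\{|G^0_{jp}/\theta-g^0_{ap}(w^j)|+|G_{jp}/\theta-g_{ap}(w^j)|>\eps\big\}
\]
is negligible, uniformly in $j\in T\cap I_a$.
\end{lem}

\begin{proof}
The signs $(s^T_{iq})_{i\notin T,q\le K}$ are independent and asymptotically fair, and so are those with $q>K$. Let $\mathcal E$ be the event that each $|I_{q\chi}|/n_q$ is within $(\lambda/N)^{1/4}$ of its mean, which tends to $1/4$. Its complement is negligible by Hoeffding's inequality. On the block $(a,q)$, locally uniformly in $t$,
\[
\frac N\lambda\log\E e^{t\theta W^q_{ji}/\rho}\to\varphi_{aq}(t):=\begin{cases}V_{aq}t^2/2&\text{in (W)},\\ Q_{aq}(e^t-1-t)&\text{in (S)}.\end{cases}
\]
So, on $\mathcal E$, $\lambda^{-1}\log\E[e^{\lambda t\cdot w^j}\mid\F_T]\to\sum_{q,\chi}\frac{\alpha_q}4\varphi_{aq}(4t_{q\chi}/\alpha_q)$. This limit is finite and differentiable everywhere, and its Legendre transform is $\I_a$. The G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ} gives the first claim.

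For the second claim, call a random variable \emph{small} if the event that its modulus exceeds $\eps N\theta$ is negligible for every $\eps>0$. We use the following fact, and its analogue for rows.

\smallskip
$(*)$ Let $(c_i)\in[-2,2]^N$ be independent of column $j$. Suppose that, for every $\eps'>0$, it has at most $\eps'N$ nonzero entries outside a negligible event. Then $\sum_ic_iW_{ij}$ and $\sum_ic_i(|W_{ij}|-\E|W_{ij}|)$ are small.
\smallskip

Indeed, as in Lemma~\ref{lem:eta}, \eqref{eq:ben} bounds the conditional probability by $2\exp(-c\eps\lambda\log(1+c\eps/\eps'))$, and $\eps'$ is arbitrary.

By $(*)$, $N\|\xi_j-\theta x(w^j)\|$ is small. If $s$ is replaced by $s^T$, then $\zeta^0_{jp}-\zeta^0_{ja}$ becomes $\theta y(w^j)+o(1)\theta\|w^j\|$, with a deterministic $o(1)$. The error $o(1)N\theta\|w^j\|$ is small by \eqref{eq:ben}, and $N\|\av{\zeta^0}_a\|$ is small by Lemma~\ref{lem:eta}. Up to transposition, it remains to show that $\sum_i(s_{ib}-s^T_{ib})W_{ij}$ is small for $b\le K$. Let $e'_{ib}$ and $s'_{ib}$ be computed like $e_{ib}$ and $s_{ib}$, after setting column $j$ of $W$ to zero.

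\emph{From $s$ to $s'$.} We have $n_b|e_{ib}-e'_{ib}|\le2$. So the two signs agree outside the set $\U=\{i:n_b|e'_{ib}|\le2\}$, which is independent of column $j$. Within a class, the sums $\sum_{l\in I_b\setminus\{j\}}W_{il}$ with $i\in\U$ all lie in one of $O(N)$ fixed intervals of length $5$. By \eqref{eq:BE}, the number of sums in a given interval is binomial with mean at most $C\sqrt{N/\rho}$. With $t=\eps'N\theta/\rho=\eps'\sqrt{\lambda N/\rho}$, we get
\[
\P(|\U|>Kt)\le CN\big(C/(\eps'\sqrt\lambda)\big)^t .
\]
This is negligible, since $t\ge\eps'\sqrt{\lambda N}$. If $|\U|\le Kt$, then $|\U|\le K\eps'N$ and $\sum_{i\in\U}\E|W_{ij}|\le C\eps'N\theta$. By $(*)$, $\sum_{i\in\U}|W_{ij}|$ is small.

\emph{From $s'$ to $s^T$.} The vector $(s'_{ib}-s^T_{ib})_i$ is independent of column $j$. Write $n_be'_{ib}=Z_i+Z'_i-\bar Z$, where $Z_i$ sums $W_{il}$ over $I_b\setminus T$, $Z'_i$ sums it over $(I_b\cap T)\setminus\{j\}$, and $\bar Z$ is the class average of $Z+Z'$. Let $r=\eps'\sqrt{N\rho}$. By \eqref{eq:ben}, $\{|\bar Z|>r\}$ is negligible. Outside this event, the signs of a node $i\notin T$ can differ only if $|Z_i|\le2r$ or $|Z'_i|>r$. These events are independent over $i$. Their probability is at most $C\eps'+o(1)$, by \eqref{eq:BE} and Chebyshev's inequality. By Hoeffding's inequality, $(*)$ applies.
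\end{proof}

\begin{lem}\label{lem:J}
We have $0<J<J_0<\infty$. Replacing the constraints ``$\le0$'' by ``$\le t$'' gives values that tend to $J$ and $J_0$ as $t\downarrow0$. Replacing ``$\le0$'' by ``$<0$'' does not change $J$.
\end{lem}

\begin{proof}
Write $d=Q_a-Q_p$. The function $\I_a$ is convex, has compact level sets and vanishes only at $0$, where $g_{ap}=g^0_{ap}=\|d\|>0$. This gives $J>0$ and the limits as $t\downarrow0$. The array $w_{q\chi}=-d_q$ shows that $J_0<\infty$.

Take $a,p,w$ attaining $J_0$. By convexity, we may assume that $w_{q\chi}=x_q$ does not depend on $\chi$. We may also assume that $x_q$ lies between $0$ and $-d_q$, because projecting on that segment preserves $g^0_{ap}$ and does not increase $\I_a$. Then $f_{aq}$ is smooth near $x_q$. Let $w^t_{q\chi}=(1-t)x_q-tBU_\chi$. Since $\sum_\chi U_\chi=0$, for a large constant $B$ and small $t>0$,
\[
g_{ap}(w^t)\le2t\|x\|-ctB\le0,\qquad \I_a(w^t)\le(1-t)J_0+O(t^2)<J_0 .
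\]
Thus $J<J_0$.

Finally, $g_{ap}$ is the minimum over $\Omega\subset[2K]$ of the convex functions
\[
g_\Omega(w)=\sum_{q\in\Omega}\max\big(-|d_q|,\ |d_q|+2\sgn(d_q)x_q(w)\big)+\sum_{q\notin\Omega}|d_q|+y(w).
\]
Let $w'_{q\chi}=-d_q$ for $q\in\Omega$, and $w'_{q\chi}=B\1\{\chi=(-1,1)\}$ for $q\notin\Omega$. Then $\I_a(w')<\infty$, and $g_\Omega(w')<0$ for large $B$. If $g_\Omega(w)\le0$ and $0<t<1$, the point $(1-t)w+tw'$ satisfies $g_{ap}<0$ and has rate at most $(1-t)\I_a(w)+t\I_a(w')$. Let $t\downarrow0$.
\end{proof}

Taking $T=\{j\}$ in these lemmas, for every $\eps>0$ we find $t>0$ such that, for large $N$, all $j$ and all $p\ne\zs_j$,
\begin{equation}\label{eq:one}
\P(G_{jp}\le t\theta)\le e^{-(J-\eps)\lambda},\qquad \P(G^0_{jp}\le t\theta)\le e^{-(J_0-\eps)\lambda}.
\end{equation}
Using \eqref{eq:Sigma}, we fix from now on $B\ge1$ such that
\begin{equation}\label{eq:B}
\E\Sigma(B)\le N\theta e^{-(J_0+2)\lambda}.
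\end{equation}

\subsection{The upper bound in Theorem~\ref{thm:sharp}}

Let $\B=\{j:\min_{p\ne\zs_j}G_{jp}\le t\theta\text{ or }Y_j>B\theta\}$. By Lemma~\ref{lem:exp}, for every $\eps'>0$, with probability tending to one,
\[
\sum_{j\in S(\check z)}\big(G_{j\check z_j}-\eps'(\theta+Y_j)\big)\le0 .
\]
Take $\eps'=t/(2+2B)$. The terms with $j\notin\B$ are at least $t\theta/2$, and the others are at least $-C(\theta+Y_j)$. So $m(\check z)\le C_t\sum_{j\in\B}(1+Y_j/\theta)$. By \eqref{eq:one} and \eqref{eq:B}, the right side has mean $O(Ne^{-(J-\eps)\lambda})$. Markov's inequality gives the claim with $2\eps$ in place of $\eps$.

\subsection{The lower bound in Theorem~\ref{thm:sharp}}

We construct a labelling that fits markedly better than $\zs$, and then show that so good a fit requires many errors.

\medskip\noindent\textbf{Construction.} Take $\eps\in(0,1)$ with $\limsup(J+\eps)\lambda/\log N<1$. By Lemma~\ref{lem:J}, there are $a\ne p$, $t\in(0,1)$ and an open set $O$ such that $g_{ap}<-2t$ on $O$ and $\inf_O\I_a<J+\eps$.

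Let $T$ be the disjoint union of $T_0$ and $T_1$. Here $T_0$ consists of $\lceil N/\sqrt\lambda\rceil$ nodes of $I_a$, and $T_1$ contains that many nodes of each class. The set $T_1$ is kept in reserve to control $R$. Let $S=\{j\in T_0:w^j\in O\}$, and let $z$ be obtained from $\zs$ by giving the label $p$ to the nodes of $S$.

Put $\varpi=\P(w^j\in O\mid\F_T)$ and $\mu=|T_0|\varpi$. We work on $\mathcal E$, where, for large $N$,
\[
e^{-(J+\eps)\lambda}\le\varpi\le e^{-J\lambda/2},\qquad \mu\ge\lambda^{-1/2}Ne^{-(J+\eps)\lambda}\to\infty .
\]
Given $\F_T$, $|S|$ is binomial, so $|S|/\mu\to1$ in probability. By \eqref{eq:B}, uniformly over all labellings $z'$,
\begin{equation}\label{eq:Mm}
\M(z')\le(1+B)\theta m(z')+\Sigma(B)=(1+B)\theta m(z')+o_\P(\theta\mu).
\end{equation}
In particular, $\M(z)\le C\theta\mu$ with probability tending to one. By Lemma~\ref{lem:ldp}, all but $o_\P(\mu)$ nodes of $S$ satisfy $G_{jp}\le-t\theta$. The others satisfy $G_{jp}\le C(\theta+Y_j)$, and contribute at most $o_\P(\theta\mu)$ by \eqref{eq:B}. Lemma~\ref{lem:exp} now gives
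\begin{equation}\label{eq:gain}
F(z)-F(\zs)\le-t\theta\mu+R(z)+o_\P(\theta\mu).
\end{equation}

\medskip\noindent\textbf{The remainder.} The function $k\mapsto|e+k|-|e|-\sgn(e)k$ is $2$-Lipschitz and at most $2|k|\1\{|e|\le|k|\}$. Let $H_{iq}=\sum_{j\in S}W^q_{ij}$ and $r_{iq}=C(|H_{iq}|+\theta\mu)$. We remove the term in $\xi_{iq}$ from \eqref{eq:h} by the Lipschitz property, and use \eqref{eq:hb} and \eqref{eq:nu}. With probability tending to one,
\begin{equation}\label{eq:Rb}
R(z)\le C|S|\eta+\frac CN\sum_{i,q}r_{iq}\1\{n_q|e_{iq}|\le r_{iq}\}.
\end{equation}
Fix $i\in I_b$ and $q$. The variable $r_{iq}$ does not depend on the entries $W^q_{il}$ with $l\in T_1\cap I_q$. Their sum has variance at least $cN\rho/\sqrt\lambda$ and enters $n_qe_{iq}$ with coefficient $1-1/n_b$. Given all the other entries, \eqref{eq:BE} therefore bounds the probability of $\{n_q|e_{iq}|\le r_{iq}\}$ by
\begin{equation}\label{eq:anti}
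C(r_{iq}+1)\lambda^{1/4}/\sqrt{N\rho}.
\end{equation}

Write $\E_T$ for expectation given $\F_T$. For $j\in T_0$, let $L_j=\sum_i|W^q_{ij}|$, so that $\E_Te^{L_j}\le e^{CN\rho}$. Jensen's inequality conditionally on $\{j\in S\}$, and Bessel's inequality, give respectively
\[
\E_T[\1\{j\in S\}L_j]\le\varpi\log\frac{\E_Te^{L_j}}\varpi\le C\varpi N\rho,\qquad
\sum_i\big(\E_T[\1\{j\in S\}W^q_{ij}]\big)^2\le C_0\rho\varpi .
\]
For fixed $i$, the variables $\1\{j\in S\}W^q_{ij}$, $j\in T_0$, are independent given $\F_T$. Expand $H_{iq}^2$, use $|W_{ij}|\le1$ for the diagonal terms, and the Cauchy--Schwarz inequality for the others. This yields
\[
\E_T\sum_i(H_{iq}^2+|H_{iq}|)\le C|T_0|\varpi N\rho+C|T_0|^2\rho\varpi\le C\mu N\rho .
\]
Also $\theta\le\rho$ and $\theta^2\mu\le\rho\lambda\varpi\le\rho$, so $\E_T\sum_i(r_{iq}^2+r_{iq})\le C\mu N\rho$. By \eqref{eq:anti}, the last term of \eqref{eq:Rb} has conditional mean at most
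\[
C\mu\lambda^{1/4}\sqrt{\rho/N}=C\theta\mu\lambda^{-1/4}.
\]
Hence $R(z)=o_\P(\theta\mu)$.

\medskip\noindent\textbf{Conclusion.} By \eqref{eq:gain}, $F(z)\le F(\zs)-t\theta\mu/2$ with probability tending to one. Since $\check z$ is an $\eps'$-minimizer, Lemma~\ref{lem:exp} gives
\[
-C\M(\check z)\le F(\check z)-F(\zs)\le-t\theta\mu/2+\eps'\big(\M(\check z)+C\theta\mu\big).
\]
For $\eps'$ small enough, this forces $\M(\check z)\ge ct\theta\mu$. By \eqref{eq:Mm}, with probability tending to one, $\err(\check z)\ge c't\mu\ge Ne^{-(J+2\eps)\lambda}$. \qed

\subsection{Proof of Theorem~\ref{thm:algo}}

The inequalities between $J$ and $J_0$ are in Lemma~\ref{lem:J}. Take $\eps<J_0/2$ and $t$ as in \eqref{eq:one}, and let
\[
\B_0=\{i:\min_{p\ne\zs_i}G^0_{ip}\le t\theta\text{ or }Y_i>B\theta\}.
\]
By \eqref{eq:one}, \eqref{eq:B} and Markov's inequality, $2|\B_0|\le Ne^{-(J_0-2\eps)\lambda}$ with probability tending to one.

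Let $\eps'$ be small in terms of $t$ and $B$. Suppose $\eta\le\eps'\theta$, and let $z$ be any labelling with $m(z)\le\eps'N$. By \eqref{eq:eta} and \eqref{eq:bP}, $\hPi_p(z)=\theta Q_p+O(\eps'\theta)$. For $i\in I_a\setminus\B_0$, \eqref{eq:h} gives
\[
\hpi_i(z)=\theta Q_a+\xi_i+h'_i+O(B\eps'\theta),\qquad h'_{iq}=\frac1{N_q(z)}\sum_{j\in S(z)}u_{jq}W^q_{ij}.
\]
Let $S'$ be the set of nodes outside $\B_0$ that are misclassified after one update of $z$. Each of them satisfies $\|h'_i\|\ge t\theta/4$. The definition of $\eta$, applied to $S'\cup S(z)$, gives
\[
t\theta|S'|/4\le\sum_{i\in S'}\|h'_i\|\le C\eta\big(|S'|+m(z)\big),
\]
so $|S'|\le m(z)/2$.

With probability tending to one, $\eta\le\eps'\theta$, $m(z^{(0)})\le\eps'N$ and $|\B_0|\le\eps'N/2$. By induction, all iterates then satisfy $m(z^{(n)})\le\eps'N$ and $m(z^{(n+1)})\le|\B_0|+m(z^{(n)})/2$. For $n\ge\log_2N$, this gives $m(z^{(n)})<2|\B_0|+1$. Hence $\err(z^{(n)})\le2|\B_0|$, which proves the theorem with $2\eps$ in place of $\eps$. \qed

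\end{document}
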